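# Universality and Hardness in Post-Nonlinear Mixtures of Finite-Valued Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter concerns noiseless post-nonlinear mixtures of independent finite-valued sources, with an invertible mixing matrix that has no zero entry. We ask which sets of matrices can be compatible with the law of the observations. Up to scale, and within a cell fixed by the signs and the order of the entries, these are exactly the nonempty semialgebraic sets of invertible matrices defined over the rationals. In particular, a matrix can be identified from some finite-valued sources if and only if its cross-ratios are algebraic. For almost every matrix, the best alphabets of $m$ values locate it to within $m^{-\Theta(m)}$. With only two sources, it is NP-hard to detect a failure of identifiability, and NP-hard to decide whether a given law is a post-nonlinear mixture.**

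***Index Terms*—Blind source separation, discrete sources, identifiability, independent component analysis (ICA), NP-hardness, post-nonlinear mixture.**

## I. Introduction

Blind source separation aims to recover independent signals from unknown mixtures of them. Independent component analysis transforms the observations until they become independent, so its validity depends on which transformations achieve this. For an invertible linear mixture of nonconstant sources, at most one of them Gaussian, the answer is unique up to order and scale [1], [2]. This covers all finite-valued sources.

In the post-nonlinear (PNL) model of Taleb and Jutten [3], each sensor also applies an unknown monotone distortion. Identifiability was studied for sources with densities in [3], [4], and for bounded sources in [5], [6]. Zhang and Hyvärinen [7] later found exceptions to the theorem of [4], which is not used here. In Remark 1 of [4], Achard and Jutten leave the case of discrete-valued sources open and suggest a geometric treatment. Results on finite alphabets such as [8] concern linear mixtures.

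With finite alphabets, a monotone sensor reveals only the order of its finitely many inputs. For one sensor this is the setting of additive conjoint measurement, which reduces to linear inequalities [9]. Several sensors couple such systems through the unknown matrix. If no two inputs of a sensor are tied, small changes of the matrix go unnoticed, so identifiability cannot hold for all alphabets. One may still hope for a simple description of the ambiguity, or for a checkable condition that excludes it. We show that the ambiguity can be an arbitrary semialgebraic set within a cell, and that no such condition is both exact and efficiently checkable unless P = NP. We also determine how far a larger alphabet can reduce the ambiguity.

Encoding arithmetic in an order type, with well-separated scales controlling the other comparisons, is an idea from the universality theorem of Mnëv [10] and Shor [11]. The hardness proof adapts Matsui's way of forcing Boolean values with a single product [12], and uses McCormick's inequalities [13]. The bound on the alphabet size uses a table of digits, as in Brauer's addition chains [14].

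Section II sets out the model and the theorems. Section III proves two lemmas, from which Sections IV–VI derive the theorems.

## II. Model, Assumptions and Theorems

### A. Model

Let $K\ge2$, and let $S_1,\dots,S_K$ be independent. The observations and the outputs are

$$X_k=f_k\Big(\sum_j A_{kj}S_j\Big),\qquad Y_i=\sum_k B_{ik}\,g_k(X_k),\tag{1}$$

and we write $h_k=g_k\circ f_k$. A *solution* is a choice of the $g_k$ and of an invertible $B$ that makes the outputs nonconstant and independent. Its estimate of the mixing matrix is $C=B^{-1}$. A solution *separates* if the outputs can be numbered so that each $Y_j$ is a function of $S_j$.

### B. Assumptions

We always assume the following.

D1) $A$ is invertible and has no zero entry.

D2) The $f_k$ and $h_k$ are differentiable and strictly monotone on $\mathbb R$.

D3) Each $S_j$ takes finitely many values, and at least two. They form its alphabet $E_j$.

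Put $E=E_1\times\dots\times E_K$ and $p(s)=P(S=s)$. The next assumption is used only where stated.

D4) If $a,b,c,d\in E$ and $p(a)p(b)=p(c)p(d)$, then $\{a_j,b_j\}=\{c_j,d_j\}$ as multisets for every $j$.

*Remark 1:* D4 holds for almost all choices of the probabilities. By unique factorization, it also holds when all the values of all the sources have distinct primes as weights. It ensures that every solution separates (Lemma 1).

*Remark 2:* Row scales can be absorbed in the nonlinearities, and column scales in the sources. We therefore replace a matrix by its *normalized* form, whose entries are the cross-ratios $A_{kj}A_{11}/(A_{k1}A_{1j})$. Its first row and first column consist of ones. Normalized matrices have no zero entry and are points of $\mathbb R^{(K-1)^2}$. From now on $A$ is normalized. For $K=2$ there is one parameter:

$$A_\lambda=\begin{pmatrix}1&1\\1&\lambda\end{pmatrix}.$$

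The *identified set* $\mathcal I(A,S)$ consists of the normalized estimates $C$ of all separating solutions. It contains $A$.

A *cell* is a class of normalized matrices on which the signs (in $\{-1,0,1\}$) of all $C_{kj}$ and of all $|C_{kj}|-|C_{lj}|$ are fixed. For $K=2$, the cells of invertible matrices are $(-\infty,-1)$, $\{-1\}$, $(-1,0)$, $(0,1)$ and $(1,\infty)$.

A set is *semialgebraic over* $\mathbb Q$ if it is a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_r>0\}$, where the polynomials have integer coefficients.

### C. Theorems

**Theorem 1:** *Let $\Sigma$ be a set of invertible matrices contained in one cell, and let $A\in\Sigma$. There exist finite-valued sources with $\mathcal I(A,S)=\Sigma$ if and only if $\Sigma$ is semialgebraic over $\mathbb Q$. The sources can be chosen to satisfy D4.*

For $K=2$, the compatible values of $\lambda$ can thus be exactly $\{2,3\}$, or $\{\sqrt2\}\cup[5,6)$. For $K=3$, the compatible matrices can form a torus. In particular, local identifiability does not imply global identifiability.

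**Corollary 1:** *For $A$ satisfying D1, the following are equivalent.*

*(a) All cross-ratios of $A$ are algebraic.*

*(b) Some finite-valued sources have $\mathcal I(A,S)=\{A\}$.*

*(c) For some finite-valued sources, every solution returns the sources up to order, scale and offset, and every $h_k$ is affine on the values that it receives.*

Statement (c) is the conclusion sought in [4], restricted to the values that occur. It therefore fails, for all finite-valued sources, at almost every matrix.

**Theorem 2:** *Let $K=2$. The following problems are NP-hard.*

*(a) Given a finitely supported law on $\mathbb Z^2$ with rational weights, decide whether it is a PNL mixture of two nonconstant independent sources by some invertible matrix.*

*(b) Fix an integer $R\ge2$. Given two integer-valued sources with finite alphabets and rational probabilities satisfying D4, distinguish the case $\mathcal I(A_2,S)=\{A_2\}$ from the case where $\mathcal I(A_2,S)$ contains some $A_\lambda$ with $\lambda>R$.*

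When $\lambda$ is a given rational, testing whether $A_\lambda\in\mathcal I(A_2,S)$ is a linear program (Lemma 1). The hardness comes from the single unknown cross-ratio.

To measure what larger alphabets can achieve, let

$$\rho_m(A)=\inf_S\ \sup_{C\in\mathcal I(A,S)}\ \max_{k,j}|C_{kj}-A_{kj}|,$$

where $S$ ranges over sources with at most $m$ values each.

**Theorem 3:** *There are constants $c_1,c_2>0$, depending only on $K$, such that for almost every $A$ and all $m\ge m_0(A)$,*

$$m^{-c_2m}\le\rho_m(A)\le m^{-c_1m}.$$

*The upper bound is attained by sources satisfying D4.*

The alphabets that we construct have a very large dynamic range. Theorems 1 and 2 limit what a general identifiability theorem can say; they do not assert that standard constellations are hard. Infinite alphabets are not treated.

## III. Two Lemmas

### A. Outline

Lemma 1 reduces identifiability to a table of signs. Lemma 2 constructs a table that encodes any given linear system whose coefficients depend on the matrix. Each theorem is then obtained by choosing the system.

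### B. Characterization of the Solutions

A *table* on a finite product set $E$ is a family of signs $\sigma_k(s,s')\in\{-1,0,1\}$, for $1\le k\le K$ and $s,s'\in E$. A normalized matrix $C$ *realizes* it if there are maps $\tau_j:E_j\to\mathbb R$ such that

$$\operatorname{sgn}\sum_j C_{kj}\big(\tau_j(s_j)-\tau_j(s'_j)\big)=\sigma_k(s,s')\quad\text{for all }k,s,s'.\tag{2}$$

The table of the mixture (1) is $\sigma_k(s,s')=\operatorname{sgn}\sum_jA_{kj}(s_j-s_j')$.

**Lemma 1:** *(i) $\mathcal I(A,S)$ is the set of invertible normalized matrices that realize the table of the mixture. (ii) Under D4, every solution separates.*

*Proof:* (i) A separating solution has $Y_j=\tau_j(S_j)$, and

$$h_k\Big(\sum_jA_{kj}s_j\Big)=\sum_jC_{kj}\tau_j(s_j)\quad\text{on }E.\tag{3}$$

Varying one $s_j$ shows that $C_{kj}\ne0$. Rescale the $h_k$ and the outputs so that $C$ is normalized and $h_1$ is increasing. Varying $s_1$ shows that $\tau_1$ is increasing, and then that every $h_k$ is increasing. This gives (2).

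Conversely, (2) says that (3) defines a strictly increasing function $h_k$ on a finite set. Extend it to a smooth increasing bijection of $\mathbb R$, and take $B=C^{-1}$. The outputs are $\tau_j(S_j)$, which are nonconstant and independent.

(ii) The map from $S$ to $Y$ is injective and the outputs are independent. Its inverse $\phi$ is therefore a bijection from the product of the output alphabets onto $E$. Fix $y^0$ and put $a=\phi(y^0)$.

Suppose that $y$ and $y'$ differ from $y^0$ in disjoint sets of coordinates, and let $y''$ carry both changes. Independence gives $p(a)\,p(\phi(y''))=p(\phi(y))\,p(\phi(y'))$. By D4,

$$\{a_j,\phi_j(y'')\}=\{\phi_j(y),\phi_j(y')\}\quad\text{for all }j.\tag{4}$$

Say that output $i$ *moves* source $j$ if some change of $y^0$ in coordinate $i$ alone changes $\phi_j$. By (4), no source is moved by two outputs. Each of the $K$ outputs moves at least one source, so it moves exactly one. Number the outputs so that output $j$ moves source $j$.

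By (4) and induction on the number of changed coordinates, $\phi_j(y)$ depends only on $y_j$. Since $\phi$ is bijective, $Y_j$ is a function of $S_j$. ∎

### C. Construction of the Alphabets

A *program* of size $N$ is a system of $N$ constraints on real unknowns, each of one of the forms

$$z=x+y,\qquad y=|C_{kj}|\,x\quad(k,j\ge2),\qquad x>0.$$

Any finite system of linear equations and strict inequalities, with coefficients that are integer polynomials in the $|C_{kj}|$, can be written as a program. Constant terms are multiplied by a common unknown $u>0$. Multiplication by $2^{\pm\ell}$ takes $O(\ell)$ constraints.

**Lemma 2:** *Fix a cell and a program of size $N$. There are finite sets $E_1,\dots,E_K$, each with at least two and at most $O(N)$ elements, and a table $\sigma$ on their product, with the following properties.*

*(a) If $C$ realizes $\sigma$, then its entries have the signs prescribed by the cell, and the program is solvable at $C$.*

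*(b) If $C$ belongs to the cell and the program is solvable at $C$, then $C$ realizes $\sigma$, with injective maps $\tau_j$.*

*Proof:*

**1) Positive unknowns.** Write each unknown as $x^+-x^-$ with $x^\pm>0$. Replace $x>0$ by $x^+=x^-+w$ with $w>0$. Move negative terms to the other side, and introduce new unknowns for products and partial sums. This gives an equivalent system of size $O(N)$ in *positive* unknowns. Its constraints are $z=x+y$, and $y=|C_{kj}|x$ with $x,y$ distinct unknowns.

**2) Blocks and links.** Source 1 will consist of *blocks*, each containing an increasing list of two or three *nodes*. A *link* of type $(k,j)$ joins a pair of nodes $(a,a')$ in one block to a pair $(b,b')$ in a different block. It stands for the equation

$$b'-b=C_{kj}(a'-a).\tag{5}$$

The sign of $C_{kj}$ is fixed by the cell. By orienting the pairs, we can thus require one gap between nodes to be $|C_{kj}|$ times another. We can require two gaps to be equal by joining both, with links of type $(2,2)$, to one new block of two nodes.

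Represent each positive unknown by the gap of a block of two nodes, and each multiplication by a link. For an addition $z=x+y$, take a block of three nodes and require its three gaps to equal $x$, $y$ and $z$.

The program is now solvable at a matrix $C$ with the prescribed signs if and only if the nodes can be given values that increase within each block and satisfy every equation (5).

**3) Levels.** Let $M$ be a large parameter. Number the links $\nu=1,2,\dots$ and put $T_\nu=M^\nu$. For a link $\nu$ as in (5), we add the following levels.

- Source 1 receives two *handles*: $a-T_\nu$ in the block of $a$, and $b-C_{kj}T_\nu$ in the block of $b$.
- Source $j$ receives two new blocks, $\{0,\ T_\nu\}$ and $\{0,\ T_\nu+a'-a\}$.

Give each source $j\ge2$ two further blocks of one level each. Finally, translate every block of every source by its own *offset*. The offsets are distinct powers of $M$, higher than all the $T_\nu$. The set $E_j$ indexes the levels of source $j$, and $\tau_j$ assigns their values.

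**4) Signs.** Every comparison in (2) concerns a quantity

$$\Delta=\sum_jC_{lj}\,\delta_j,$$

where $\delta_j$ is the difference of two levels of source $j$. It is a polynomial in $M$. We define its entry in $\sigma$ by three cases.

*Case 1: some $\delta_j$ joins different blocks.* Each offset belongs to one block of one source. The highest offset that occurs therefore has a coefficient $\pm C_{lj}$. The entry is its sign, which is constant on the cell.

*Case 2: each $\delta_j$ stays within a block, and some $T_\nu$ has a nonzero coefficient.* Let $\nu$ have type $(k,j)$. Its two handles lie in different blocks, so $\delta_1$ involves at most one of them. The only other term that can contain $T_\nu$ is $\delta_j$. The coefficient of $T_\nu$ is therefore

$$\varepsilon C_{ij}+\varepsilon'C_{lj},\qquad i\in\{1,k\},\quad \varepsilon,\varepsilon'\in\{-1,0,1\}.$$

Its sign, including whether it vanishes, is constant on the cell. The entry is the sign of the highest nonzero coefficient.

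*Case 3: each $\delta_j$ stays within a block, and all the $T_\nu$ cancel.* If the two endpoints of $\delta_1$ coincide, then every $\delta_j$ is zero and the entry is $0$.

Otherwise, the handles among the endpoints of $\delta_1$ are matched one-to-one with the nonzero $\delta_j$, $j\ge2$, that cancel them. Write such a handle as $c-\gamma T_\nu$, where $(c,c',\gamma)$ is $(a,a',1)$ or $(b,b',C_{kj})$. By (5), $c'-c=\gamma(a'-a)$ in both cases.

Suppose that the handle enters $\delta_1$ with a plus sign. Cancellation forces $C_{lj}\delta_j$ to be $\gamma T_\nu$ or $\gamma(T_\nu+a'-a)$, according to the block that contains $\delta_j$. Adding it to the handle gives the node $c$ or the node $c'$. A handle with a minus sign is treated in the same way.

Thus $\Delta$ is the difference of two nodes of one block, and these nodes do not depend on the choice of $C$ in the cell. The entry is given by their order in the block, and is $0$ if they coincide.

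These rules define $\sigma$ whether or not the program is solvable. If $s$ and $s'$ differ only in coordinate $j$, they give

$$\sigma_l(s,s')=\operatorname{sgn}(C_{lj})\,\sigma_1(s,s')\ne0,\tag{6}$$

where $\operatorname{sgn}(C_{lj})$ is the sign prescribed by the cell.

**5) Conclusion.** For (b), give the nodes the values supplied by a solution at $C$, and take $M$ large enough for this $C$ and this solution. By Step 4, each of the finitely many comparisons has the sign recorded in $\sigma$. The $\tau_j$ are injective by (6).

For (a), let $(C,\tau)$ satisfy (2). By (6), the entries of $C$ have the prescribed signs. By Case 3, $\tau_1$ orders the nodes of each block correctly.

Consider a link of type $(k,j)$, with handles $e$ and $e'$ in the blocks of $a$ and $b$. Let $G,G'$ be the gaps, under $\tau_j$, of its two blocks in source $j$. Case 3 records two ties in sensor 1 and two in sensor $k$:

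$$\begin{aligned}\tau_1(a)-\tau_1(e)&=G,&\qquad\tau_1(a')-\tau_1(e)&=G',\\ \tau_1(b)-\tau_1(e')&=C_{kj}G,&\qquad\tau_1(b')-\tau_1(e')&=C_{kj}G'.\end{aligned}$$

Subtracting gives (5) for the values of $\tau_1$. Hence the program is solvable at $C$. ∎

## IV. Proof of Theorem 1 and Corollary 1

By Lemma 1, $\mathcal I(A,S)$ is a projection of a set defined by sign conditions on integer polynomials. It is semialgebraic over $\mathbb Q$ by the Tarski–Seidenberg theorem [15].

Conversely, the signs of the entries are fixed on $\Sigma$. Among the matrices with these signs we can therefore write

$$\Sigma=\bigcup_{i=1}^r\Sigma_i,\qquad \Sigma_i=\{P_i=0,\ Q_{il}>0\text{ for all }l\},$$

with integer polynomials in the $|C_{kj}|$. Consider the following system in the unknowns $t_i,x_i,y_{il}$:

$$P_i\,x_i=0,\qquad t_i<x_i,\qquad y_{il}>0,\qquad t_i<Q_{il}\,y_{il},\qquad\sum_it_i>0.\tag{7}$$

If (7) is solvable, then some $t_i$ is positive. This forces $x_i>0$, $P_i=0$ and $Q_{il}>0$ for all $l$, so $C\in\Sigma_i$.

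If $C\in\Sigma_i$, take $t_i=r$, with $x_i$ and the $y_{il}$ large. For $i'\ne i$, take $t_{i'}=-1$, $x_{i'}=0$ and the $y_{i'l}$ small. This solves (7).

By Lemma 2, there is a table realized exactly by the matrices in $\Sigma$. Use its realization at $A$ as the alphabets, with distinct primes as weights. Lemma 1 gives $\mathcal I(A,S)=\Sigma$, which proves Theorem 1. ∎

We turn to the corollary. Under (c), equation (3) shows that every separating estimate differs from $A$ only by row and column scales, which gives (b). A single point is semialgebraic over $\mathbb Q$ exactly when its coordinates are algebraic [15]. Hence (a) and (b) are equivalent by Theorem 1.

It remains to derive (c) from (a) and (b). At $C=A$, system (2) consists of linear equations and strict inequalities over the number field generated by the entries of $A$. It therefore has a solution in that field. After multiplication by a positive integer, we may assume that all levels lie in the ring generated by the entries.

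Enlarge all the alphabets to one finite set $V$ containing $0$ and $1$. Choose $V$ so that each further element is obtained from earlier ones by a sum, a difference, or a product with an entry of $A$. Assign probabilities satisfying D4.

Every solution now separates. Restricting it to the original alphabets shows that $C=A$. Shift and scale so that $\tau_j(0)=0$ and $\tau_1(1)=1$. Ties in sensor 1 show that all the $\tau_j$ equal one map $\tau$, and that $\tau(v+v')=\tau(v)+\tau(v')$ whenever the three arguments lie in $V$. Ties in sensor $k$ show that $\tau(A_{kj}v)=A_{kj}\tau(v)$ whenever both arguments lie in $V$. By induction, $\tau$ is the identity, and (3) gives (c). ∎

## V. Proof of Theorem 2

### A. A Program for Satisfiability

Take a 3-SAT formula in $n$ variables. Put $t=\lambda-R$ and $\kappa=2^{-5n-2}$. For $1\le i,j\le n$, consider the system

$$\begin{gathered}0<x_i<1,\qquad y_{ii}>x_i-\kappa,\\ \max(0,x_i+x_j-1)<y_{ij}<\min(x_i,x_j)\quad(i\ne j),\\ t=\sum_j4^{-j}x_j,\qquad t\,x_i=\sum_j4^{-j}y_{ij}.\end{gathered}\tag{8}$$

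For each clause, require also that the sum of its literals exceed $3/4$, where a literal is read as $x_i$ or $1-x_i$. For fixed $\lambda$ the system is linear. It can be written as a program of polynomial size, and any solution has $\lambda>R$.

*The system is solvable for some $\lambda$ if and only if the formula is satisfiable.* Given a satisfying assignment, take $x\in(0,1)^n$ close to it, put $y_{ij}=x_ix_j$, and define $t$ by (8).

Conversely, take a solution and let $\epsilon_i=\min(x_i,1-x_i)$. For $i\ne j$, the interval allowed for $y_{ij}$ contains $x_ix_j$ and has length $\min(\epsilon_i,\epsilon_j)$. Also $y_{ii}-x_i^2>\epsilon_i/2-\kappa$. The last line of (8) gives

$$\sum_j4^{-j}(y_{ij}-x_ix_j)=0.$$

Isolating the term $j=i$, we obtain

$$\frac{\epsilon_i}2-\kappa<\sum_{j<i}4^{i-j}\epsilon_j+\frac{\epsilon_i}3,\qquad\text{that is,}\qquad\epsilon_i<6\kappa+6\sum_{j<i}4^{i-j}\epsilon_j.$$

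Induction gives $\epsilon_i\le32^i\kappa\le1/4$. Rounding $x$ therefore satisfies every clause, since three false literals would sum to at most $3/4$.

### B. Proof of Part (a)

Apply Lemma 2 to this program in the cell $\lambda>1$. We must turn its table into a law without knowing whether the formula is satisfiable.

Give the nodes of each block the values $0,1$ or $0,1,2$, ignoring (5), and set $\lambda=2$. For sensor 1, use the levels of Step 3. For sensor 2, replace $a'-a$ by $(b'-b)/2$ in the blocks of source 2.

All links have type $(2,2)$. In Case 3, sensor 1 can cancel only handles with $\gamma=1$, and sensor 2 only handles with $\gamma=2$. With the levels just chosen, the calculation of Case 3 is therefore valid in each sensor without (5). A sufficiently large absolute constant $M$ suffices. Hence each $\sigma_l$ is the order induced by explicit numbers of polynomial bit length.

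Moreover, distinct points of $E$ are never tied in both sensors. If $\delta_2\ne0$, the handle needed for a tie cannot have both $\gamma=1$ and $\gamma=2$. If $\delta_2=0$, there is no tie by (6).

Define $p$ by distinct prime weights, and place the mass $p(s)$ at the pair of ranks of $s$ in the two orders. This law is computed in polynomial time.

If the formula is satisfiable, Lemma 2(b) realizes $\sigma$ at some $\lambda>R$. Increasing maps $f_k$ from the mixed values to their ranks then exhibit the law as a PNL mixture.

Conversely, suppose that the law is a PNL mixture of nonconstant independent variables $Y_1,Y_2$ by an invertible matrix $C$. The proof of Lemma 1(ii) uses only D4 and the bijection between the atoms. It gives $Y_j=\tau_j(s_j)$ after renumbering. By (6), the proof of Lemma 1(i) shows that $C$ has no zero entry and that its normalized form realizes $\sigma$. By Lemma 2(a), the program is solvable, so the formula is satisfiable. ∎

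### C. Proof of Part (b)

Write the system of Section V-A in homogeneous form, with equations $L=0$ and inequalities $L'>0$, including $u>0$. Introduce an unknown $v$, add the equation $(\lambda-2)v=0$, and replace each inequality by $L'+v>0$.

For $\lambda\ne2$, we have $v=0$ and the system is unchanged. For $\lambda=2$, it is solved by $v=1$ with all the other unknowns zero. The set of feasible $\lambda>0$ is thus $\{2\}\cup\Lambda$, where $\Lambda\subset(R,\infty)$ is nonempty exactly when the formula is satisfiable.

Apply Lemma 2 in the cell $\lambda>1$. The known solution at $\lambda=2$ gives bounded integer values for the nodes. With $M$ a large integer constant, it yields integer alphabets of polynomial size and bit length. Give them distinct prime weights. By Lemma 1,

$$\mathcal I(A_2,S)=\{A_\lambda:\lambda\in\{2\}\cup\Lambda\}.$$

Distinguishing the two cases therefore decides satisfiability. ∎

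## VI. Proof of Theorem 3

### A. Lower Bound

Fix all entries except $x=C_{22}$. Index each alphabet by a subset of $\{1,\dots,m\}$. All the linear forms that can occur in (2) are rows of one matrix $\mathbf L(x)$. It has at most $Km^{2K}$ rows and $Km$ columns, and its entries are affine in $x$.

For any real matrix $\mathbf L$, the set of sign vectors $\operatorname{sgn}(\mathbf L\tau)$ is determined by the signs of the minors of $\mathbf L$; this is the equivalence between covectors and chirotopes [16, Ch. 3]. Here there are $m^{O(m)}$ minors, each of degree at most $Km$ in $x$.

Collect the real roots of the minors that are not identically zero. Add $0$ and the root, if any, of $\det C$. This gives at most $m^{cm}$ points, where $c$ depends only on $K$.

The set of $x$ within $m^{-(c+1)m}$ of these points has measure at most $2m^{-m}$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $A$ avoids this set for all large $m$. Changing $A_{22}$ by $m^{-(c+1)m}$ then preserves D1 and the signs of all the minors. The new matrix realizes every table that $A$ realizes on alphabets of at most $m$ values. Lemma 1 gives the lower bound with $c_2=c+1$.

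### B. Upper Bound

We prove the following claim. *For almost every $\lambda>0$ and all large $N$, there is a program of size $O(N)$ with one coefficient $x$ that is solvable at $x=\lambda$, and is solvable only if $|x-\lambda|\le N^{-N/2}$. The implied constant is absolute.*

**1) A small multiplier.** Let $n=\lfloor N^{1/8}\rfloor$. Consider the nonzero integer polynomials of degree less than $n$ with coefficients in $[-n,n]$. Together they have at most $n(2n+1)^n$ complex roots. By Borel–Cantelli, for almost every $\lambda$ and all large $n$, each root is at distance at least $e^{-n^2}$ from $\lambda$. Each such polynomial $P$ then satisfies $|P(\lambda)|\ge e^{-n^3}$.

The $(n+1)^n$ polynomials of degree less than $n$ with coefficients in $\{0,\dots,n\}$ take values at $\lambda$ in $[0,n^2(1+\lambda)^n]$. By the pigeonhole principle, for large $n$, the difference $P$ of two of them satisfies $|P(\lambda)|\le n^{-n/2}$. Put

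$$\theta(x)=P(x)^2,\qquad\theta_0=\theta(\lambda),\qquad\ell=\lceil\log_2(1/\theta_0)\rceil.$$

Then $n\log_2n\le\ell\le3n^3$.

**2) Expansion in base $\theta_0$.** Let $r_0=\lambda$, and define

$$d_i=2^{-\ell}\lfloor2^\ell r_i\rfloor,\qquad r_{i+1}=(r_i-d_i)/\theta_0\in[0,1).$$

Put $J=\lfloor N\log_2N/\ell\rfloor$ and $Q(x)=\sum_{i<J}d_i\theta(x)^i$. The program will express the conditions

$$|x-d_0|<2^{-\ell},\qquad|x-Q(x)|<\theta(x)^J.\tag{9}$$

They hold at $x=\lambda$, since $\lambda-Q(\lambda)=r_J\theta_0^J$.

On the interval $|x-d_0|<2^{-\ell}$, we have $|x-\lambda|\le2\theta_0$ and $|P'|\le D:=n^3(2+\lambda)^n$. Since $D|P(\lambda)|\to0$, for large $N$ we get, throughout this interval,

$$|P|\le2|P(\lambda)|,\qquad\theta\le4\theta_0,\qquad|\theta'|\le4D|P(\lambda)|,\qquad|Q'|\le\tfrac12.$$

Any $x$ satisfying (9) therefore obeys

$$|x-\lambda|\le2|x-Q(x)|+2|\lambda-Q(\lambda)|\le4(4\theta_0)^J\le N^{-N/2}.$$

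**3) Size.** An unknown can be multiplied by $P(x)$, and hence by $\theta(x)$, with $O(n)$ constraints: form its multiples up to $n$ and apply Horner's rule.

Let $w=\lfloor\frac14\log_2N\rfloor$. Compute once all the values $i2^{-l}u$ with $0\le i\le2^w$ and $0\le l\le\ell$. This costs $O(N^{1/4}\ell)=O(N^{5/8})$. Each $d_iu$ is a sum of $\lceil\ell/w\rceil$ of these values, apart from the integer part of $d_0$, whose cost does not depend on $N$.

Horner's rule now gives $Q(x)u$, and repeated multiplication gives $\theta(x)^Ju$, at a total cost

$$J\cdot O(n+\ell/w)=J\cdot O(\ell/\log N)=O(N).$$

This proves the claim.

Apply the claim to each of the $(K-1)^2$ numbers $|A_{kj}|$ with $k,j\ge2$. Combine the programs, and apply Lemma 2 in the cell of $A$. Take $N=\lfloor c'm\rfloor$, where $c'>0$ is small enough, in terms of $K$, for the alphabets to have at most $m$ values. With distinct prime weights, these sources satisfy D4. Every $C\in\mathcal I(A,S)$ has the signs of $A$, and its entries lie within $N^{-N/2}$ of those of $A$. This gives the upper bound with $c_1=c'/3$. ∎
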